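\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title{R\'{e}nyi Divergence and Guessing Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the values of an i.i.d.\ sequence are guessed in order of
decreasing likelihood ratio. Van Erven and Harremo\"{e}s stated that, on any
measurable space, the $\rho$-th moment of the rank then has the R\'{e}nyi
divergence of order $\alpha=1/(1+\rho)>0$ as its exponent.

We give a short proof from Markov's inequality, H\"{o}lder's inequality and
the binomial theorem. For $\alpha\leq1$ no assumption is needed. For
$\alpha>1$ we assume that the moment for a single observation is given by a
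convergent integral, or else that the divergence is infinite. We show that in
the remaining case the statement is false, and that this case occurs for every
$\alpha>1$.
\end{abstract}

\section{Introduction}

One of the most concrete interpretations of R\'{e}nyi entropy is Arikan's: it
governs the moments of the number of guesses needed to identify a random
sequence over a finite alphabet \cite{Arikan}. Van Erven and Harremo\"{e}s
replaced the number of guesses by the measure $r_n$, under a reference
distribution $Q^n$, of the set of candidates that have been tried. Their paper
culminates in the formula
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Vert r_n\Vert_\rho=D_\alpha(P\Vert Q),
\quad\alpha=\frac1{1+\rho}>0
\label{eqn:main}
\end{equation}
\cite[Theorem 24]{vEH}, which we take to be its main theorem. They derive the
lower bound, but give no argument for its tightness, and the formula is not
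among the results of their later survey \cite{vEH14}. It turns out to have
exceptions when $\alpha>1$. We shall prove it in every case in which it is
true.

We know of no earlier proof in this generality. For uniform $Q$ on $N$ points
the simplest argument is that of Arikan, which combines H\"{o}lder's
inequality with $\sum_{k\leq N}1/k\leq1+\log N$. It was extended to
$-1<\rho<0$ in \cite{CV} and to a freely chosen order in \cite{SV}. Guessing
has also been studied through large deviations \cite{HS,Beirami}, and Aubrun
and Nechita \cite{AN} used Cram\'{e}r's theorem and convex duality for a
closely related problem about norms of tensor powers. On general spaces, Goc
and Flamich \cite[Lemma IV.1]{GF} showed that the entropy of the density
$t\mapsto Q(\mathrm{d}P/\mathrm{d}Q\geq t)$ is within a logarithmic term of
information divergence. This is the counterpart at order one of
Proposition~\ref{positive} below. R\'{e}nyi versions of that entropy are
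compared with Sibson information in \cite{FHAL}.

The obstacle to Arikan's argument is that on a general space the harmonic sum
becomes $\int_0^1\mathrm{d}t/t=\infty$. We remove it by rounding all ranks
below a level $\delta$ up to $\delta$. For positive moments we take $\delta$
to be the very moment that is being estimated, so that rounding costs only a
constant factor. For negative moments we take $\delta=\theta^n$, so that
rounding does not affect sequences whose letters all have rank at least
$\theta$. In this way we need no discretization, no types, no law of large
numbers or large deviation theorem, and no continuity of $D_\alpha$ in its
order.

Sections~\ref{sec:divergence} and~\ref{sec:ranking} contain the definitions
and two elementary facts about ranks. The proof is in
Section~\ref{sec:guessing}. Then in Section~\ref{sec:infinite} we show that
its hypothesis is necessary, and finally Section~\ref{sec:extensions} covers
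order one and measures that are not absolutely continuous. No result from the
papers cited above is used.

\section{R\'{e}nyi Divergence\label{sec:divergence}}

Fix $\rho>-1$ and put $\alpha=1/(1+\rho)$, so that $\alpha\rho=1-\alpha$.
Logarithms are natural. Until Section~\ref{sec:extensions} we assume that
$\rho\neq0$ and that $P\ll Q$ are probability measures on a measurable space
$\mathcal{X}$, with density $f=\mathrm{d}P/\mathrm{d}Q$. The \emph{R\'{e}nyi
divergence} of order $\alpha$ is
\begin{equation}
D_\alpha(P\Vert Q)=\frac1{\alpha-1}\log\int f^\alpha\dd Q.
\label{eqn:def}
\end{equation}
It will be convenient to work with
\[
z=\Big(\int f^\alpha\dd Q\Big)^{1/\alpha}
=e^{-\rho D_\alpha(P\Vert Q)}\in(0,\infty].
\]
The density of $P^n$ with respect to $Q^n$ is $f_n(x)=\prod_if(x_i)$. Hence
passing from $(P,Q)$ to $(P^n,Q^n)$ replaces $z$ by $z^n$ and multiplies the
divergence by $n$.

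\section{Ranking Functions\label{sec:ranking}}

\begin{definition}[\cite{vEH}]
The \emph{ranking function} of $(P,Q)$ is
\[
r(x)=Q(\{y\mid f(y)\geq f(x)\}).
\]
The $\rho$-th \emph{moment} of a function $g\geq0$ is
$\Vert g\Vert_\rho=(\int g^\rho\dd P)^{1/\rho}$.\footnote{The statement of
\cite[Lemma 22]{vEH} refers to $Q$ at this point, but both the definition and
the proof given there integrate with respect to $P$.}
\end{definition}

We write $r_n$ for the ranking function of $(P^n,Q^n)$, with $r_0=1$, and put
\[
M_n=\int r_n^\rho\dd P^n,\qquad\Vert r_n\Vert_\rho=M_n^{1/\rho}.
\]
In this notation \eqref{eqn:main} says that $M_n^{1/n}\to z$.

\begin{proposition}
The function $r$ is positive $Q$-a.s., and for every event $B$ and every
nonincreasing $\varphi:(0,1]\to[0,\infty)$,
\begin{equation}
\int_B\varphi(r)\dd Q\leq\int_0^{Q(B)}\varphi(t)\dd t.
\label{eqn:uniform}
\end{equation}
Moreover, if $S\subseteq\{1,\ldots,n\}$ and $x_S=(x_i)_{i\in S}$, then
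\begin{equation}
r_n(x)\geq r_{|S|}(x_S)\prod_{i\notin S}r(x_i).
\label{eqn:product}
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $t\geq0$ the set $\{r\leq t\}$ is empty or the union of an increasing
sequence of sets $\{f\geq s\}$, each of measure at most $t$. So
$Q(r\leq t)\leq t$, and in particular $r>0$ a.s. If $\tau(u)$ is the length of
the initial interval $\{\varphi>u\}$, it follows that
\[
Q(B\cap\{\varphi(r)>u\})\leq\min\{Q(B),\tau(u)\}.
\]
Integration over $u>0$ gives \eqref{eqn:uniform}.

The right side of \eqref{eqn:product} is the $Q^n$-measure of the set of $y$
with $f_{|S|}(y_S)\geq f_{|S|}(x_S)$ and $f(y_i)\geq f(x_i)$ for all
$i\notin S$. Every such $y$ has $f_n(y)\geq f_n(x)$.
\end{IEEEproof}

Inequality \eqref{eqn:product} is the observation that underlies the proof of
Cram\'{e}r's theorem by subadditivity; see \cite{CP}.

\section{Guessing Moments\label{sec:guessing}}

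We begin with the known half of \eqref{eqn:main}. The argument is that of
\cite{Arikan} and \cite[Lemma 22]{vEH}, with a truncation to allow for
infinite divergence.

\begin{lemma}
\label{markov}
We have $M_1\leq z$ if $\rho>0$, and $M_1\geq z$ if $\rho<0$. In both cases
$-\log\Vert r\Vert_\rho\geq D_\alpha(P\Vert Q)$.
\end{lemma}

\begin{IEEEproof}
For $K>0$ let $g=\min\{f,K\}$ and $Z=\int g^\alpha\dd Q$. Since
$f(y)\geq f(x)$ implies $g(y)\geq g(x)$, Markov's inequality gives
$rg^\alpha\leq Z$. Thus $gr^\rho\leq Z^\rho g^\alpha$ a.s.\ if $\rho>0$, and
so $\int gr^\rho\dd Q\leq Z^{1/\alpha}$. If $\rho<0$ the last two
inequalities are reversed. Let $K\to\infty$ and use monotone convergence.
\end{IEEEproof}

The other half rests on a form of Arikan's inequality in which $1/\delta$
takes the place of the size of the alphabet.

\begin{lemma}
\label{floor}
If $0<\delta\leq1$ and $h=\max\{r,\delta\}$, then
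\[
-\log\Vert h\Vert_\rho\leq D_\alpha(P\Vert Q)
+\log\Big(1+\log\frac1\delta\Big).
\]
\end{lemma}

\begin{IEEEproof}
Put $H=1+\log(1/\delta)$. By \eqref{eqn:uniform},
\[
\int\frac{\mathrm{d}Q}{h}\leq\int_0^1\frac{\mathrm{d}t}{\max\{t,\delta\}}=H.
\]
For $\rho>0$, H\"{o}lder's inequality gives
\[
z^\alpha=\int(fh^\rho)^\alpha\Big(\frac1h\Big)^{1-\alpha}\dd Q
\leq\Big(\int h^\rho\dd P\Big)^\alpha H^{1-\alpha},
\]
and for $\rho<0$ it gives
\begin{equation}
\int h^\rho\dd P=\int(f^\alpha)^{1+\rho}\Big(\frac1h\Big)^{-\rho}\dd Q
\leq zH^{-\rho}.
\label{eqn:holder}
\end{equation}
Either way $\Vert h\Vert_\rho\geq z^{1/\rho}/H$.
\end{IEEEproof}

All that remains is to choose $\delta$.

\begin{proposition}
\label{positive}
If $\rho>0$, then $L=-\log\Vert r\Vert_\rho$ is finite and
\[
L\leq D_\alpha(P\Vert Q)+\log(1+L)+\frac{\log2}{\rho}.
\]
\end{proposition}

\begin{IEEEproof}
As $0<r\leq1$ a.s., we may take $\delta=\Vert r\Vert_\rho$ in
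Lemma~\ref{floor}. From $h^\rho\leq r^\rho+\delta^\rho$ we get
$\Vert h\Vert_\rho\leq2^{1/\rho}\Vert r\Vert_\rho$.
\end{IEEEproof}

\begin{proposition}
\label{negative}
Let $\rho<0$ and $M_1<\infty$. For $0<\theta<1$ put
$\varepsilon(\theta)=\int_{r<\theta}r^\rho\dd P$. Then
\[
M_n\leq\Big(1+n\log\frac1\theta\Big)^{-\rho}
\big(z+\varepsilon(\theta)\big)^n.
\]
\end{proposition}

\begin{IEEEproof}
Let $A=\{r\geq\theta\}$ and $C=(1+n\log(1/\theta))^{-\rho}$. For
$1\leq k\leq n$, \eqref{eqn:product} with $S=\emptyset$ shows that
$r_k\geq\theta^n$ on $A^k$. Hence \eqref{eqn:holder}, applied to $(P^k,Q^k)$
with $\delta=\theta^n$, gives
\[
\int_{A^k}r_k^\rho\dd P^k\leq Cz^k,
\]
and this is trivially true for $k=0$. Now partition $\mathcal{X}^n$ according
to the set $S=\{i\mid x_i\in A\}$. By \eqref{eqn:product} and $\rho<0$, the
part belonging to $S$ contributes at most
$Cz^{|S|}\varepsilon(\theta)^{n-|S|}$ to $M_n$. Sum over $S$ by the binomial
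theorem.
\end{IEEEproof}

\begin{theorem}
\label{main}
Let $P\ll Q$, $\rho\in(-1,\infty)\setminus\{0\}$ and $\alpha=1/(1+\rho)$. Then
for every $n\geq1$
\[
-\frac1n\log\Vert r_n\Vert_\rho\geq D_\alpha(P\Vert Q).
\]
The left side converges to the right side if $\int r^\rho\dd P<\infty$, which
is automatic for $\rho>0$, and also if $D_\alpha(P\Vert Q)=\infty$.
\end{theorem}

\begin{IEEEproof}
The inequality is Lemma~\ref{markov} for $(P^n,Q^n)$, and it settles the case
of infinite divergence.

Let $\rho>0$ and $L_n=-\log\Vert r_n\Vert_\rho$. Proposition~\ref{positive}
gives
\[
L_n\leq nD_\alpha(P\Vert Q)+\log(1+L_n)+(\log2)/\rho.
\]
Since $\log(1+L_n)\leq(1+L_n)/2$, we find first that $L_n=O(n)$ and then that
$L_n\leq nD_\alpha(P\Vert Q)+O(\log n)$.

Let $\rho<0$ and $M_1<\infty$. We know that $M_n^{1/n}\geq z$, and
Proposition~\ref{negative} gives
$\limsup_nM_n^{1/n}\leq z+\varepsilon(\theta)$. By dominated convergence
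$\varepsilon(\theta)\to0$ as $\theta\downarrow0$.
\end{IEEEproof}

\section{Infinite Moments\label{sec:infinite}}

Throughout this section $\rho<0$, i.e.\ $\alpha>1$. The condition $M_1<\infty$
is mild. It holds whenever $D_\beta(P\Vert Q)<\infty$ for some
$\beta\in(\alpha,\infty)$. Indeed, $\gamma=\beta/(\beta-1)$ satisfies
$\rho\gamma>-1$, so H\"{o}lder's inequality and \eqref{eqn:uniform} give
\[
M_1\leq\Big(\int f^\beta\dd Q\Big)^{1/\beta}(1+\rho\gamma)^{-1/\gamma}.
\]
Nevertheless it cannot be dropped.

\begin{theorem}
Let $\alpha>1$. If $M_1=\infty$, then $M_n=\infty$ for all $n\geq1$.
Consequently \eqref{eqn:main} fails if and only if $M_1=\infty$ and
$D_\alpha(P\Vert Q)<\infty$. For every $\alpha>1$ there is such a pair
$P\ll Q$.
\end{theorem}

\begin{IEEEproof}
Let $G(t)=Q(f>t)$. By Tonelli's theorem
\[
M_1=\int_0^\infty\!\int_{f>t}r^\rho\dd Q\dd t.
\]
On $\{f>t\}$ we have $r\leq G(t)$, so the inner integral is at least
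$G(t)^{1/\alpha}$. By \eqref{eqn:uniform} it is at most
$\alpha G(t)^{1/\alpha}$. Thus
\begin{equation}
\int_0^\infty G(t)^{1/\alpha}\dd t\leq M_1
\leq\alpha\int_0^\infty G(t)^{1/\alpha}\dd t.
\label{eqn:lorentz}
\end{equation}
The number $b=Q(f\geq1)$ is positive because $\int f\dd Q=1$, and
$Q^n(f_n>t)\geq b^{n-1}G(t)$. Using \eqref{eqn:lorentz} for both $(P^n,Q^n)$
and $(P,Q)$, we obtain $M_n\geq b^{(n-1)/\alpha}M_1/\alpha$. So if
$M_1=\infty$, every term on the left of \eqref{eqn:main} equals $+\infty$.
Together with Theorem~\ref{main} this proves the first two claims.

For the last one let $Q$ be uniform on $(0,1)$, and let
\[
f(x)=\frac{c\,x^{-1/\alpha}}{\alpha+\log(1/x)},
\]
where $c$ normalizes $f$. In terms of $y=\log(1/x)$, the derivative of
$\log f$ is $1/\alpha-1/(\alpha+y)>0$. Hence $f$ is strictly decreasing in
$x$, and $r(x)=x$. The same substitution gives
\begin{align*}
\int f^\alpha\dd Q
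&=c^\alpha\int_0^\infty\frac{\mathrm{d}y}{(\alpha+y)^\alpha}<\infty,\\
M_1&=c\int_0^\infty\frac{\mathrm{d}y}{\alpha+y}=\infty,
\end{align*}
as required.
\end{IEEEproof}

\section{Order One and Singular Parts\label{sec:extensions}}

The definitions above do not apply literally if $\rho=0$ or if $P\not\ll Q$.
With the usual conventions, \eqref{eqn:main} holds in both cases without
further assumptions.

First let $\rho=0$ and $P\ll Q$. Put $\log\Vert r\Vert_0=\int\log r\dd P$ and
$D_1(P\Vert Q)=\int\log f\dd P$. Markov's inequality $rf\leq1$ gives
$-\log\Vert r\Vert_0\geq D_1(P\Vert Q)$. If the divergence is finite and
$0<s<1$, then Jensen's inequality and \eqref{eqn:uniform} give
\begin{multline*}
-s\log\Vert r\Vert_0-D_1(P\Vert Q)=\int\log\frac{r^{-s}}{f}\dd P\\
\leq\log\int r^{-s}\dd Q\leq\log\frac1{1-s}.
\end{multline*}
Apply both bounds to $(P^n,Q^n)$, divide by $n$, and let $n\to\infty$ and then
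$s\uparrow1$.

Next let $P\not\ll Q$. Take $f$ to be the density of the absolutely continuous
part of $P$, set equal to $\infty$ on a $Q$-null set that carries the singular
part. The rank vanishes on that set, and the same applies to $(P^n,Q^n)$. If
$\rho\leq0$, or if $P$ and $Q$ are mutually singular, both sides of
\eqref{eqn:main} are therefore infinite. Otherwise \eqref{eqn:def} remains
valid and $M_n=\int f_nr_n^\rho\dd Q^n$. The proof for $\rho>0$ then applies
with $f\dd Q$ in place of $\mathrm{d}P$, because it uses only that this
measure is nonzero and has mass at most one.

\section{Discussion}

When $Q$ is uniform on $N$ points, the choice $\delta=1/N$ leaves $r$
unchanged and Lemma~\ref{floor} is Arikan's inequality. We do not shorten his
proof in that special case. Our point is that the general theorem requires
little more, namely the two choices of $\delta$ in
Propositions~\ref{positive} and~\ref{negative}. For $\rho>0$ we also obtain
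the rate $O(n^{-1}\log n)$ whenever the divergence is finite.

Both choices have classical relatives. Tuning the weight in H\"{o}lder's
inequality to the moments at hand is familiar from inequalities of Carlson's
type; see \cite{Reeves} for related bounds on R\'{e}nyi entropy. The binomial
expansion is the one commonly used to show that the spectral radius is
subadditive in a commutative Banach algebra.

Finally, \eqref{eqn:lorentz} explains the exceptional case. For $\alpha>1$ the
integral $M_1$ is finite when $f$ lies in the Lorentz space $L^{\alpha,1}$,
whereas the divergence is finite when $f$ lies in $L^\alpha$, which is in
general larger. That $L^{\alpha,1}$ is stable under tensor products is part of
a theorem of O'Neil, discussed in \cite{Astashkin}. Theorem~\ref{main}
identifies the growth rate of the tensor powers of a density in this space as
its $L^\alpha$ norm.

\begin{thebibliography}{99}

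\bibitem{Arikan} E.~Arikan, ``An inequality on guessing and its application to
sequential decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~42,
pp.~99--105, 1996.

\bibitem{vEH} T.~van Erven and P.~Harremo\"{e}s, ``R\'{e}nyi divergence and
majorization,'' in \emph{Proc. IEEE ISIT}, 2010. arXiv:1001.4448.

\bibitem{vEH14} T.~van Erven and P.~Harremo\"{e}s, ``R\'{e}nyi divergence and
Kullback-Leibler divergence,'' \emph{IEEE Trans. Inform. Theory}, vol.~60,
pp.~3797--3820, 2014.

\bibitem{CV} T.~A. Courtade and S.~Verd\'{u}, ``Cumulant generating function
of codeword lengths in optimal lossless compression,'' in \emph{Proc. IEEE
ISIT}, 2014.

\bibitem{SV} I.~Sason and S.~Verd\'{u}, ``Improved bounds on lossless source
coding and guessing moments via R\'{e}nyi measures,'' \emph{IEEE Trans.
Inform. Theory}, vol.~64, pp.~4323--4346, 2018.

\bibitem{HS} M.~K. Hanawal and R.~Sundaresan, ``Guessing revisited: A large
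deviations approach,'' arXiv:1008.1977, 2010.

\bibitem{Beirami} A.~Beirami, R.~Calderbank, M.~Christiansen, K.~Duffy, and
M.~M\'{e}dard, ``A characterization of guesswork on swiftly tilting curves,''
arXiv:1801.09021, 2018.

\bibitem{AN} G.~Aubrun and I.~Nechita, ``The multiplicative property
characterizes $\ell_p$ and $L_p$ norms,'' arXiv:1102.2618, 2011.

\bibitem{GF} D.~Goc and G.~Flamich, ``On channel simulation with causal
rejection samplers,'' arXiv:2401.16579, 2024.

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional
information, optimal channel simulation and lossy source coding,''
arXiv:2611.20279, 2026.

\bibitem{CP} R.~Cerf and P.~Petit, ``A short proof of Cram\'{e}r's theorem in
$\mathbb{R}$,'' \emph{Amer. Math. Monthly}, vol.~118, 2011.

\bibitem{Reeves} G.~Reeves, ``Two-moment inequalities for R\'{e}nyi entropy
and mutual information,'' arXiv:1702.07302, 2017.

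\bibitem{Astashkin} S.~V. Astashkin, ``Tensor product in symmetric function
spaces,'' \emph{Collect. Math.}, vol.~48, pp.~375--391, 1997.

\end{thebibliography}

\end{document}
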